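# Temporal continuity, plasticity locus, and unlearning in hierarchical neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a network lose what it knows when every label is correct and nobody selects the examples? We prove that it can, in deep linear networks with one output. Inputs glide between independent uniform points of the sphere, with $N$ examples per passage, and a fixed noiseless teacher labels them. If only one level is plastic, gradient descent never moves away from the teacher. If the inputs are independent, a small error decays. Suppose instead that level 1 and any other level are plastic. At almost every solution, in sufficiently high input dimension, there is then a threshold at $N\varepsilon^2\asymp1$. An initial error $\varepsilon\ll N^{-1/2}$ decays with high probability. An error $\varepsilon\gg N^{-1/2}$ grows, with high probability and within $O(\varepsilon^{-2})$ passages, to a size independent of $\varepsilon$, while the error on the presented examples stays $O(1/N)$. For two-level networks with an indefinite imbalance the instability is global: the error exceeds any prescribed bound with probability tending to one as $N\to\infty$. The results hold for stable stochastic gradient descent, for learning each item to convergence, and for predictive coding with finite precision contrasts. They follow from an exact drift law for the error under slow experience.

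## 1 Introduction

Learning one thing can damage another (McCloskey and Cohen, 1989), and interleaving experiences through replay is the standard repair (McClelland et al., 1995; Mnih et al., 2015). Natural experience, however, varies smoothly. Bindra and Panwar (2026) resolved the interference caused by one new item level by level, and showed that joint learning disturbs memories that bottom-level learning spares. Their sequential experiments also indicate that single-event analysis does not settle long-term retention. This leaves a basic question: *when a hierarchy keeps learning from smooth and perfectly consistent experience, do the small disturbances cancel or accumulate, and does the answer depend on which levels are plastic?*

Three lines of work approach this question. In realisable linear regression, learning a task is a projection, so the distance to a common solution cannot increase and repetition removes forgetting (Evron et al., 2022). Temporal dependence can make linear regression slower (Nagaraj et al., 2020). In deep models, constructed tasks can prevent convergence (Schliserman et al., 2026), and an attacker can disrupt training by reordering data (Shumailov et al., 2021). Finally, Lie brackets of gradients describe the effect of exchanging two short training episodes (Dherin, 2023; Rukhovich et al., 2025; Sweeney, 2026). None of these results determines the long-run effect of a typical stream on a deep network. Exchange effects reverse with the order, so one might expect a random stream to average them away.

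We show that the opposite happens. A network that tracks a slowly moving input always has nearly zero error on the current example, and its motion becomes reversible. With one plastic level this motion conserves the size of the error. With two it generally does not, and the resulting fluctuations have a systematic outward drift. We make four contributions.

1. **A threshold for unlearning** (Theorem 1). With correlation time $N$, the critical error is of order $N^{-1/2}$. This holds at any depth, for a stream that does not depend on the network.
2. **Unbounded error** (Theorem 2). In two-level networks, slow experience drives the error beyond every bound, however small it is initially.
3. **An exact drift law** (Theorem 3). The mean drift of the error is determined by its fluctuations and by a volume term.
4. **The sign of the drift** (Theorem 4). In high dimension the fluctuations dominate.

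Table 1 gives the scope of each result. Proofs are in the Supplementary Information (SI).

**Table 1.** Results and their scope. A1–A3 are defined in Section 2.

| Result | Scope | Kind of statement |
|---|---|---|
| Proposition 1, protected regimes | one plastic level, or $N=1$ | standard baselines |
| Theorem 1, threshold | any depth; A1–A3; large input dimension | finite $N$; near a solution |
| Theorem 2, unbounded error | two levels; indefinite imbalance; large input dimension | global; $N\to\infty$ |
| Theorem 3, drift law | any depth; input dimension at least 3 | exact leading coefficient |
| Theorem 4, sign | any depth; A1, A3 | asymptotic in input dimension |

## 2 Setting and the drifting stream

**Network and error.** Let $f(x)=W_L\cdots W_1x=w\cdot x$, with $x\in\mathbb R^n$, one output, $L\ge2$, and hidden widths at least 2. Write $k$ for the first hidden width and $\beta=(W_L\cdots W_2)^\top\in\mathbb R^k$. Level $l$ has a learning-rate factor $\gamma_l\ge0$ and is *plastic* if $\gamma_l>0$. The vector $\theta$ collects $W_l/\sqrt{\gamma_l}$ over the plastic levels. Put
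$$J=\partial w/\partial\theta,\qquad X_x=J^\top x,\qquad H=JJ^\top,\qquad \Theta=x^\top Hx .$$
Thus $X_x$ is the gradient of $f(x)$ and $H$ is the tangent kernel. Every input is labelled by $w_*\cdot x$. The *error* is $E=w-w_*$, and the error on the input $x$ is $e=E\cdot x$. A *solution* is a point with $E=0$.

**Learning rules.** After each example,
$$\theta\leftarrow\theta-\kappa(\theta,x)\,e\,X_x+O(e^2),\tag{1}$$
where $\kappa$ is smooth and the remainder is locally uniform for small $e$. Stochastic gradient descent (SGD) has $\kappa=\eta$. Gradient flow run to convergence on the item has $\kappa=1/\Theta$. Raw-error predictive coding with precisions $\pi_l$ also has this form, with $\gamma_l=1/\pi_l$, by the equilibrium formula of Bindra and Panwar (2026).

**The stream.** Let $p_1,p_2,\dots$ be independent uniform unit vectors. Let $p_0$ be any unit input that the initial network answers correctly. A *passage* moves the input from $p_t$ to $p_{t+1}$ along the shorter great-circle arc, in $N$ equal steps. After the first passage every example is uniformly distributed. The parameter $N$ changes only the correlation time, and $N=1$ gives independent inputs.

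**Curvature.** Define the trilinear form
$$T(x;y,z)=D_\theta^2(w\cdot x)[X_y,X_z].$$
Let $H_u$ and $T_u$ be the analogues of $H$ and $T$ for the upper network $y\mapsto\beta\cdot y$. After rotating the input space, the rows of $W_1$ lie in $\mathcal V=\mathbb R^k\times\{0\}$. The *core* is the network restricted to $\mathcal V$. Padding $W_1$ with zeros realises the same core in every dimension $n\ge k$.

**Definition 1.** A core is *curved* if $\beta\ne0$ and the one-form
$$\alpha=T_u(y;y,dy)-\frac{(y^\top H_uy)(\beta^\top H_u\,dy)+(\beta^\top H_uy)(y^\top H_u\,dy)}{|\beta|^2},\qquad y=W_1z,$$
is not closed as a form in $z\in\mathcal V$.

**Assumptions.**

- **A1.** Level 1 and at least one other level are plastic.
- **A2.** Steps are stable: $0<\kappa\Theta<2$ for all unit inputs, at the weights under consideration.
- **A3.** The core of the solution is curved.

**Lemma 1 (Curvature is generic).** *Under A1, almost every core is curved. For $L=2$, a core is curved if and only if $w\neq0$ and $\operatorname{rank}W_1\ge2$.*

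Below, $c$ and $C$ denote positive constants that may change between occurrences.

## 3 Stability and the locus of plasticity

### 3.1 Two protected regimes

**Proposition 1.** *Let $\theta_*$ be a solution.*

*(a) If one level is plastic, SGD with $\eta\|H\|\le2$ never increases $|\theta-\theta_*|$, on any stream of unit inputs.*

*(b) Let $N=1$, and let A2 hold at $\theta_*$. From weights sufficiently near $\theta_*$ with error $\varepsilon$, the error tends to zero with probability at least $1-C\varepsilon$.*

Both parts are standard. They show that the instability below needs joint plasticity and temporal continuity together.

### 3.2 A threshold set by the correlation time

**Theorem 1 (Threshold for unlearning).** *Assume A1 and fix a curved core. There is $n_0$ such that the following holds for every $n\ge n_0$. Let $\theta_*$ be a solution with this core at which A2 holds. There are $C,\rho_0,N_0>0$ such that, for all $N\ge N_0$ and all initial weights within $\rho_0$ of $\theta_*$ with error $\varepsilon=|E|>0$:*

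*(a) (Decay.) The error tends to zero with probability at least*
$$1-C(N\varepsilon^2+\varepsilon).$$

*(b) (Growth.) For $\varepsilon<\rho\le\rho_0$ and $A\ge1$, the error reaches $\rho$ within $A\varepsilon^{-2}$ passages with probability at least*
$$1-C\Big(\rho+\frac1A+\frac1{N\varepsilon^2}\Big).$$
*On this event, every example presented until then has error $|e|\le C|E|/N$.*

The level $\rho$ does not depend on $\varepsilon$, so the amplification factor is unbounded. The training error gives almost no warning. A finite precision contrast changes the constants, including $n_0$, but does not remove the instability.

### 3.3 Unbounded error with two levels

For $L=2$, gradient flow conserves the imbalance
$$D=W_1W_1^\top/\gamma_1-\beta\beta^\top/\gamma_2$$
(Du et al., 2018). It has a negative eigenvalue whenever $\gamma_1|\beta|^2>\gamma_2\|W_1\|^2$. This includes the case in which plasticity is strongly concentrated at level 1.

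**Theorem 2 (Unbounded error).** *Let $L=2$, $k\ge3$, $\gamma_1,\gamma_2>0$ and $w_*\neq0$. Let $D$ be invertible with a negative eigenvalue, and let $n\ge n_0(D,|w_*|,\gamma_1,\gamma_2)$. Start from any network with imbalance $D$ and $E\neq0$. Fix $M>0$, and assume A2 on the compact set of weights with imbalance $D$ and $|E|\le2M$. Then*
$$\lim_{N\to\infty}\Pr\big(|E|>M\text{ at some time}\big)=1 .$$

Assumption A2 holds on this set for SGD with a sufficiently small fixed step, and for learning each item to convergence.

## 4 Reversible transport and the drift of the error

### 4.1 The slow limit

As $N\to\infty$, the network keeps $E\cdot x=0$ while the input moves. Parametrise a passage by $t\in[0,1]$. The weights then obey
$$\dot\theta=\lambda X_x,\qquad \lambda=-\frac{E\cdot\dot x}{\Theta}.\tag{2}$$
We call this motion *transport*. It does not depend on $\kappa$, and reversing a passage undoes it exactly.

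Near a solution with $H\succ0$, let $\sigma$ be the nearest solution. The pair $(\sigma,E)$ gives smooth coordinates. Put
$$r^2=E^\top H(\sigma)^{-1}E,\qquad u=E/r .$$
Inner products and unit spheres of errors refer to this metric. One passage from $p$ to $p'$ acts on $E\in p^\perp$ by
$$E'=RE+Q(E)+O(r^3),\qquad \sigma'=\sigma+G(E)+O(r^3).\tag{3}$$
Here $R:p^\perp\to p'^\perp$ is a linear isometry, and $Q$ and $G$ are homogeneous quadratic maps (SI S1.1).

### 4.2 An exact drift law

Define the radial gain and the volume gain by
$$g(u)=(Ru,Q(u)),\qquad \omega(u)=\operatorname{div}(R^{-1}Q)(u).$$
Let $\langle\cdot\rangle$ average over independent uniform $p,p'$ and over uniform $u$ in the unit sphere of $p^\perp$.

A *coboundary* is a function of the form $\varphi(p',Ru)-\varphi(p,u)$. Coboundaries telescope along the linearised motion, so they do not accumulate. Let $\tilde g$ be $g$ plus the coboundary that makes its mean over $p'$ vanish for each $(p,u)$. This coboundary exists by SI Lemma S4. Put
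$$v=\langle\tilde g^2\rangle,\qquad \mu=\langle\tilde g\,\omega\rangle-(n-1)v .\tag{4}$$

**Theorem 3 (Drift law).** *Let $n\ge3$. Near any compact set of solutions with $H\succ0$, the functions $v$ and $\mu$ are continuous in $\sigma$. For every real $q$ there is a function $F_q(p,\theta)=r^{-q}(1+O(r))$ whose mean increment over one passage of transport is*
$$\mathbb E\,\Delta F_q=\frac q2\big(\mu+(q-2)v\big)\,r^{2-q}+O(r^{3-q}).$$

In particular, the corrected inverse squared error changes by about $\mu$ per passage. The term $-(n-1)v$ is entropic: there is more room at larger errors. Only a systematic change of volume could oppose it.

### 4.3 High dimension fixes the sign

**Theorem 4 (Outward drift).** *Assume A1. Uniformly over any compact set of curved cores, for all sufficiently large $n$,*
$$v\ge c\,n^{-5},\qquad |\langle\tilde g\,\omega\rangle|\le C\,n^{-2}\sqrt v .$$
*Consequently $\mu=-(n+O(\sqrt n))\,v<0$.*

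Transport therefore adds order $r^4$ per passage to the corrected squared error. A finite speed of drift produces small prediction errors, and learning from them removes order $r^2/N$. The balance between these two terms is the threshold in Theorem 1.

## 5 Discussion

### 5.1 Relation to prior and recent work

Bindra and Panwar (2026) found that localising plasticity protects memories during a single event. Our results give the long-term counterpart. Exact localisation is safe on every stream, whereas leakage from level 1 into another level accumulates under slow experience. The closest negative result, by Schliserman et al. (2026), concerns constructed classification tasks. Here the environment is isotropic and random, and failure occurs with high probability arbitrarily near a perfect solution.

Several ideas in the proofs are classical. Equation (2) produces a geometric phase of the kind known in dissipative systems (Kepler and Kagan, 1991). The relation between drift and diffusion in (4) is modelled on the heating of slowly driven chaotic systems (Jarzynski, 1992). Learning does not preserve volume, which is why $\omega$ has to be computed. The correctors follow Kipnis and Varadhan (1986), and the use of power Lyapunov functions follows Lamperti (1960).

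### 5.2 Implications and testable hypotheses

The theorems suggest three hypotheses for richer models.

- **H1. Slow experience can be harmful.** At a fixed input distribution, increasing the correlation time should reduce the error that a network can tolerate without deteriorating.
- **H2. Test error can rise while online error stays negligible.** Retention must be measured away from the current input.
- **H3. Shuffling and freezing are alternative remedies.** Either decorrelating the stream or confining plasticity to one level should remove the effect.

### 5.3 Limitations

We treat linear networks with one output and one family of streams. The dimension $n_0$ is not explicit. The constants in Theorem 1 depend on $n$, and the effect may be very slow at practical sizes. We report no simulations. Unbounded growth is proved only for two levels, as an iterated limit, and we do not prove that the error stays large once it has grown.

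### 5.4 Conclusion

Correct labels, full coverage of the input space and stable steps do not ensure that a hierarchy keeps its knowledge. In the networks studied here, temporal continuity and plasticity at more than one level together suffice to erode it.

---

# Supplementary Information

## S1 Proofs of the main results

### S1.1 Lemmas

**Lemma S1 (Structure).** *Put $h=\gamma_1|\beta|^2$, $S=W_1^\top H_uW_1$ and $\ell(z)=\gamma_1\beta^\top H_uW_1z$. Then $H=hI+S$, and*
$$T(x;y,z)=(x\cdot y)\ell(z)+(x\cdot z)\ell(y)+T_u(W_1x;W_1y,W_1z).$$
*If $h>0$, then $T(z;z,dz)=\alpha+d\ell/h$ on the ellipsoid $z^\top Hz=1$.*

*Proof.* Moving along $X_y$ changes $W_1$ at rate $\gamma_1\beta y^\top$ and $\beta$ at rate $H_uW_1y$. Insert these rates into the first two derivatives of $f(x)=\beta^\top W_1x$. For the last claim, use $h|z|^2=1-z^\top Sz$ and $h\,z\cdot dz=-z^\top S\,dz$ on the ellipsoid. ∎

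*Proof of Lemma 1.* The exterior derivative of the numerator in Definition 1 is $(y^\top H_u\,dy)\wedge(\beta^\top H_u\,dy)$. For $L=2$ we have $T_u=0$ and $H_u=\gamma_2I$. Restricting this two-form to the range of $W_1$ gives the stated criterion.

In general, the coefficients of $|\beta|^2d\alpha$ are polynomials in the core, so one nonzero example suffices. Let $j\ge2$ be the highest plastic level, and put $F=W_{j-1}\cdots W_2$ (the identity if $j=2$). Choose $W_1$ invertible on $\mathcal V$, $\operatorname{rank}F\ge2$ and $\beta\neq0$. Multiply $W_j$ by $\tau\to0$. Then $\beta$ scales by $\tau$, $T_u=O(\tau)$, and $H_u$ tends to a positive multiple $K$ of $F^\top F$. In terms of the unscaled $\beta$,
$$\tau\,d\alpha\to-(y^\top K\,dy)\wedge(\beta^\top K\,dy)/|\beta|^2 .$$
This is nonzero, because $K$ has rank at least 2 and $0\ne\beta\in\operatorname{range}K$. ∎

**Lemma S2 (Tracking).** *Suppose the weights remain in a compact set on which A2 holds, and let $N$ be large. Then $|e|\le C|E|/N$ at every step, and $|E|$ changes by at most a bounded factor during a passage. Let $\bar\theta$ be the nearby point on the line $\theta+\mathbb RX_x$ at which $E\cdot x=0$. Throughout a passage, $\theta$ and $\bar\theta$ stay within $C|E|/N$ of the transport of the starting value of $\bar\theta$.*

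*Proof.* Let $\theta_j$ be the weights before example $x_j$, and put $\Delta x_j=x_{j+1}-x_j$. By (1),
$$e_{j+1}=(1-\kappa\Theta)e_j+E_j\cdot\Delta x_j+O(e_j^2+|e_j|/N).\tag{S1}$$
Here $|1-\kappa\Theta|$ is uniformly below 1, $|\Delta x_j|\le\pi/N$, and $|E_{j+1}-E_j|\le C|e_j|$. Since $e_0=0$, induction gives $|e_j|\le C|E_j|/N$. The bound on the change of $|E|$ follows.

Next, $\bar\theta_j=\theta_j-e_jX_{x_j}/\Theta+O(e_j^2)$. Combining this with (1) and (S1) gives
$$\bar\theta_{j+1}-\bar\theta_j=-\frac{E_j\cdot\Delta x_j}{\Theta}X_{x_j}+O(|E_j|/N^2).$$
This is an Euler step for (2) with local error $O(|E_j|/N^2)$. Grönwall's inequality completes the proof. ∎

**Lemma S3 (Energy).** *Near a solution with $H\succ0$, put $z=H(\theta)^{-1}E$ and $V=E\cdot z$. One learning step gives*
$$\Delta V=-\kappa(2-\kappa\Theta)e^2-2T(z;z,\Delta z)+O(|E|e^2+|E|^3|e|).$$
*Along transport, $\dot V=-2T(z;z,\lambda x)$ and $\dot z=\lambda x+O(|E|^2)$.*

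*Proof.* The derivative of $z^\top Hz=|X_z|^2$ along $X_x$, at fixed $z$, is $2T(z;z,x)$. Expand $E^\top H^{-1}E$ using
$$\Delta E=-\kappa eHx+O(e^2),\qquad z^\top Hx=e,\qquad \Delta z=-\kappa ex+O(|E||e|).$$
Along transport, $\dot E=\lambda Hx$ and $z^\top Hx=0$. ∎

**Linearised transport.** Fix $\sigma$, and write $H=H(\sigma)$. The linearisation of (2) is $\dot E=-Hx\,(E\cdot\dot x)/\Theta$. In the *whitened coordinates*
$$\xi=H^{1/2}x/|H^{1/2}x|,\qquad \hat u=H^{-1/2}u,$$
it becomes $d\hat u=-\xi\,(\hat u\cdot d\xi)$. This is parallel transport on the round sphere, and passages remain great-circle arcs. Hence $R$ is an isometry.

The vector $X_x(\sigma)$ is orthogonal to the solution manifold, so $\sigma$ has no linear term in (3). All Taylor expansions are uniform over passages, because these are arcs of length at most $\pi$.

**Lemma S4 (Correctors).** *Let $n\ge3$. Let $\psi(p,\cdot)$ be a homogeneous polynomial of fixed degree on $p^\perp$, with bounded measurable coefficients and $\langle\psi\rangle=0$. Write $P\varphi(p,u)=\mathbb E_{p'}\varphi(p',Ru)$. Then $\varphi-P\varphi=\psi$ has a unique mean-zero solution of the same kind. If $\psi$ depends smoothly on $\sigma$, so does $\varphi$.*

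*Proof.* On polynomials of the given degree, $P$ is an integral operator with bounded kernel acting on a vector bundle of finite rank. It is compact on $L^2$ and maps $L^2$ into continuous sections. It is self-adjoint, because reversing a passage inverts the isometry $R$.

If $P\varphi=\varphi$, then $\langle(\varphi(p',Ru)-\varphi(p,u))^2\rangle=0$. By continuity, $\varphi$ is invariant under every passage between non-antipodal points. Parallel transport around spherical triangles generates all rotations of a tangent space. Thus $\varphi$ is constant on the unit sphere bundle.

The Fredholm alternative now gives a unique mean-zero solution. It is bounded because $\varphi=\psi+P\varphi$. Finally, add to $I-P$ the projection onto constants, extended homogeneously. The result is an invertible operator on a fixed Banach space of bounded sections, and it depends smoothly on $\sigma$. So does its inverse. ∎

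### S1.2 Protected regimes

*Proof of Proposition 1.* (a) With one plastic level, $w$ is linear in $\theta$. Each step multiplies $\theta-\theta_*$ by $I-\eta X_xX_x^\top$, whose norm is at most 1.

(b) Assumption A2 implies $H\succ0$. For a uniform input, $\mathbb Ee^2=|E|^2/n$. Lemma S3 therefore gives $\mathbb E\,\Delta V\le-cV$ in a small neighbourhood of $\theta_*$. Until the first exit, the error decays geometrically in mean square, and the expected path length is $O(\varepsilon)$. By Markov's inequality, an exit has probability $O(\varepsilon)$. ∎

### S1.3 The drift law

*Proof of Theorem 3.* The function $g$ is cubic in $u$, so it has mean zero. Solve $\varphi-P\varphi=\mathbb E_{p'}g$ by Lemma S4, and put
$$\tilde g=g+\varphi(p',Ru)-\varphi(p,u),\qquad s=1/r-\varphi(p,u).$$
Let $Z(u)=R^{-1}Q(u)-g(u)u$, which is tangent to the unit sphere. By (3),
$$r'=r+r^2g+O(r^3),\qquad u'=R(u+rZ)+O(r^2).$$
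Expanding one order further in $r'$ gives
$$s'-s=-\tilde g(u)+r\,b(u)+O(r^2).\tag{S2}$$
Here $b$ is an even polynomial of degree at most 6, with coefficients bounded in $(p,p')$ and smooth in $\sigma$. On the unit sphere it can be written as a homogeneous polynomial of degree 6.

Apply (S2) to the reversed passage, whose coefficients we mark by a minus sign. That passage starts at $(\sigma',r',u')$ and has increment exactly $s-s'$. Replacing $\sigma'$ by $\sigma$ in its coefficients costs $O(r^2)$. Comparing orders $1$ and $r$ gives
$$\tilde g^-(Ru)=-\tilde g(u),\qquad b(u)+b^-(Ru)=-\nabla\tilde g\cdot Z .\tag{S3}$$
The averaging measure is invariant under reversal. Integrating by parts on the sphere therefore gives
$$2\langle b\rangle=\langle\tilde g\,\operatorname{div}_{S}Z\rangle .$$
The field $R^{-1}Q$ is quadratic on a space of dimension $n-1$. In polar coordinates its divergence is $\omega=ng+\operatorname{div}_SZ$.

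The function $\tilde g$ is orthogonal to every function of the starting state, because its conditional mean vanishes. By (S3), it is also orthogonal to every function of the final state. It is thus orthogonal to all coboundaries, and $\langle\tilde gg\rangle=v$. We obtain
$$2\langle b\rangle=\langle\tilde g\omega\rangle-nv=\mu-v.$$

Taylor's formula and (S2) now give
$$\mathbb E\,\Delta(s^q)=\tfrac q2s^{q-2}\psi_q(p,u)+O(s^{q-3}),\qquad \psi_q=\mathbb E_{p'}\big[2b+(q-1)\tilde g^2\big],$$
with $\langle\psi_q\rangle=\mu+(q-2)v$. Solve $\chi_q-P\chi_q=\psi_q-\langle\psi_q\rangle$, and define
$$F_q=s^q+\tfrac q2s^{q-2}\chi_q(p,u).$$
The mean increment of the second term is $\tfrac q2s^{q-2}(P\chi_q-\chi_q)+O(s^{q-3})$. This proves the formula. Continuity in $\sigma$ follows from Lemma S4. ∎

The construction also gives two derivative bounds, at fixed $p$ and along the set $E\cdot p=0$:
$$|\nabla F_q|\le Cr^{-q-1},\qquad |\nabla(F_{-2}-V)|\le Cr^2 .\tag{S4}$$

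### S1.4 The sign of the drift

*Proof of Theorem 4.* Constants in this proof depend only on the compact set of cores. A subscript $\mathcal V$ denotes orthogonal projection onto $\mathcal V$. We write $\equiv$ for equality modulo coboundaries. Integrals are taken along linearised transport with $r=1$, so $\dot z=\lambda x$.

**Step 1: the volume term.** Since $\theta=\sigma+X_z+O(r^2)$, we have $H(\theta)=H+H_1(E)+O(r^2)$. Here $H_1$ is linear in $E$ and satisfies
$$x^\top H_1(Hx)\,x=2T(x;x,x).$$
Up to quadratic order, transport is therefore the flow of
$$\dot E=-\nu(E,x)\,(E\cdot\dot x),\qquad \nu=\frac{(H+H_1(E))x}{x^\top(H+H_1(E))x}.$$
This flow preserves $E\cdot x$, and $|x|=1$. Its Jacobian determinant on the hyperplane $E\cdot x=0$ thus equals its full Jacobian determinant. By Liouville's formula, $\omega$ is the part linear in $E$ of
$$\int\big[-\nu\cdot\dot x-(E\cdot\dot x)\operatorname{div}_E\nu\big]\,dt .$$

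Write $t_x=T(x;x,x)/\Theta$. The quantity $\nu\cdot\dot x$ is half the derivative of $\log x^\top(H+H_1(E))x$ through $x$ alone. Its linear part is consequently
$$\frac12\frac d{dt}\frac{x^\top H_1(E)x}{\Theta}-\lambda t_x .$$
Also $\Theta\operatorname{div}_E\nu|_{E=0}=m(x)-2t_x$, where $m(x)=\operatorname{div}_E(H_1(E)x)$ is linear in $x$. For any linear form $m$, the term $\lambda m(x)=\frac d{dt}m(z)$ integrates to a coboundary. Hence
$$\omega\equiv-\int\lambda t_x\,dt .$$
By Lemma S1, $t_x=2\ell(x)/h+O(|x_{\mathcal V}|^3)$. Removing the linear term gives $\omega\equiv\tilde\omega$, where
$$|\tilde\omega|\le C\int|\lambda|\,|x_{\mathcal V}|^3\,dt .$$

In whitened coordinates, the projection of $\hat u$ onto the plane of the passage has constant length. This length bounds $|\lambda|$ up to a constant, and its conditional mean square is $1/(n-1)$. The plane of the original passage is uniformly distributed, so $\mathbb E\sup_t|x_{\mathcal V}|^6\le Cn^{-3}$. Thus $\langle\tilde\omega^2\rangle\le Cn^{-4}$. Orthogonality to coboundaries and Cauchy–Schwarz give
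$$|\langle\tilde g\omega\rangle|=|\langle\tilde g\tilde\omega\rangle|\le Cn^{-2}\sqrt v .$$

**Step 2: closed loops.** The difference $V-r^2$ is cubic in $E$ to leading order. Lemmas S1 and S3 therefore give $g\equiv-\int\alpha$. In whitened coordinates, $\alpha$ is a non-closed one-form in $\hat u_{\mathcal V}$. Its coefficients are homogeneous quadratics that depend only on the core. Along any closed loop of states, the sum of $\tilde g$ equals $-\oint\alpha$.

Draw five independent whitened waypoints $\xi,\eta_1,\dots,\eta_4$. They form two triangles based at $\xi$. Let $\Pi_1$ be the plane spanned by the projections of $\eta_1,\eta_2$ onto $\xi^\perp$. Define $\Pi_2$ from $\eta_3,\eta_4$ in the same way. Put $\mathcal N=(\mathcal V+\mathbb R\xi)^\perp$.

With probability tending to one, the $\mathcal N$-components of each pair are nearly orthonormal, and their other components are small. Call this event $\mathcal G$. On $\mathcal G$, apply an orthogonal map of $\mathcal N$ to $(\eta_3,\eta_4)$ so that $\Pi_1\perp\Pi_2$ exactly. This is possible because it only prescribes a small cross Gram matrix between two nearly orthonormal pairs in $\mathcal N$, and $\dim\mathcal N\ge4$.

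Then apply one independent Haar-distributed orthogonal map of $\mathcal N$ to all four points. Given $\xi$, the original law of each triangle is invariant under $O(\mathcal N)$. Each triangle therefore retains its original law. Finally, draw $\hat u$ uniformly from the unit sphere of $\xi^\perp$.

Traverse the first triangle, the second, the first backwards, and the second backwards. Each of these twelve passages has the law used in $\langle\cdot\rangle$, because transport preserves the conditional uniformity of $\hat u$.

On $\mathcal G$, triangle $i$ moves only the $\Pi_i$-component of $\hat u$. Write its displacement as $d_i(t)$, $0\le t\le1$. Since $\Pi_1\perp\Pi_2$, the full path is closed and is the boundary of the surface $\hat u+d_1(t)+d_2(t')$. Therefore
$$\mathbb E\Big[\Big(\oint\alpha\Big)^2;\mathcal G\Big]\le144\,v.\tag{S5}$$

**Step 3: the circulation.** Let $n\to\infty$ along any convergent sequence of cores. The vertices of each triangle become orthogonal, so its holonomy on $\Pi_i$ tends to a rotation by $\pm\pi/2$.

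The components of $\hat u$ along $\mathcal V$, $\Pi_1$ and $\Pi_2$, multiplied by $\sqrt n$, tend jointly to independent standard Gaussians. Choose Gram–Schmidt bases of the two planes. The $\mathcal V$-components of these basis vectors, multiplied by $\sqrt n$, tend to further independent Gaussians with covariance $H|_{\mathcal V}/h\succ0$. It follows that
$$\big(\sqrt n\,\hat u_{\mathcal V},\ n\,d_1(1)_{\mathcal V},\ n\,d_2(1)_{\mathcal V}\big)$$
converges in distribution to a limit with a density on $\mathcal V^3$.

The projected curves $d_i(t)_{\mathcal V}$ have length $O(1/n)$ in probability. The coefficients of $d\alpha$ are linear, so Stokes' theorem gives
$$\oint\alpha=d\alpha_{\hat u_{\mathcal V}}\big(d_1(1)_{\mathcal V},d_2(1)_{\mathcal V}\big)+O_P(n^{-3}).$$
For a curved core the first term is a nonzero trilinear form. Thus $n^{5/2}\oint\alpha$ has an almost surely nonzero limit in distribution. By (S5), $\liminf n^5v>0$. Compactness of the set of cores makes the bound uniform.

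Together with Step 1, this gives $|\langle\tilde g\omega\rangle|\le C\sqrt n\,v$. The formula for $\mu$ follows from (4). ∎

### S1.5 The threshold

*Proof of Theorem 1.* By Theorem 4, choose $n_0$ so that $\mu(\theta_*)<0$. Choose a closed ball $\mathcal B$ about $\theta_*$ in the solution manifold on which $\mu\le-c$ and A2 holds. Take $\rho_0$ much smaller than its radius.

We observe the process $\bar\theta$ of Lemma S2 at the waypoints. Its value of $r$ is comparable to the actual error throughout the next passage. That passage differs from transport by $O(r/N)$.

(b) By (S4), replacing transport by learning changes $F_q$ by $O(r^{-q}/N)$. Apply Theorem 3 with $q=2$ and $q=-1$. There is a constant $K$ such that
$$\mathbb E\,\Delta F_2\le-c,\qquad \mathbb E\,\Delta F_{-1}\ge cr^3,\tag{S6}$$
whenever $\sigma\in\mathcal B$, $r\le C\rho_0$ and $Nr^2\ge K$.

Let $\tau$ be the first waypoint at which the actual error is at least $\rho$, or $Nr^2<K$, or $\sigma\notin\mathcal B$. Up to and including this time, $r\le C\rho$. Since $F_2$ is positive and comparable to $r^{-2}$, optional stopping in (S6) gives
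$$\mathbb E\tau\le C\varepsilon^{-2},\qquad \Pr(Nr_\tau^2<K)\le\frac{C}{N\varepsilon^2},\qquad \mathbb E\sum_{t<\tau}r_t^3\le C\rho .$$

It remains to control $\sigma$. Reversing a passage in (3) gives $G^-(RE)=-G(E)$, so $\langle G\rangle=0$. Apply Lemma S4 to each component of $\mathbb E_{p'}G$. This gives a quadratic corrector $\psi$ such that $\sigma+\psi(p,E)$ has increments $O(r^2)$, with conditional mean $O(r^3+r/N)=O(r^3)$. By Doob's inequality,
$$\mathbb E\max_{t\le\tau}|\sigma_t-\sigma_0|\le C\rho^2+C\Big(\mathbb E\sum_{t<\tau}r_t^4\Big)^{1/2}+C\,\mathbb E\sum_{t<\tau}r_t^3\le C\rho .$$
An exit from $\mathcal B$ thus has probability $O(\rho)$. Markov's inequality for $\tau$ proves the stated probability bound. The bound on $e$ is Lemma S2.

(a) Sum Lemma S3 over one passage. Freezing the coefficients of $T$ at $\sigma$ costs $O(r^4)$.

The learning path and the transport path of $z$ have size and length $O(r)$, and they are uniformly $O(r/N)$ apart. Integration by parts shows that their integrals of $T(z;z,dz)$ differ by $O(r^3/N)$. Replacing the sum along the learning path by its integral has the same cost. Moreover, $V(\bar\theta)-V(\theta)=O(r^2/N^2+r^3/N)$.

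Using (S4), the increment of $F_{-2}$ under learning is therefore at most its increment under transport plus
$$-c\sum_{j<N}e_j^2+C\big(r^4+r^3/N+r^2/N^2\big).$$

Let $E_0$ be the error at the start of the passage. At its end the input is $p'$, so
$$|E_0\cdot p'|\le|e_N|+C\sum_{j<N}|e_j| .$$
Cauchy–Schwarz and $\mathbb E(E_0\cdot p')^2=|E_0|^2/n$ give $\mathbb E\sum_{j<N}e_j^2\ge cr^2/N$ for large $N$. By Theorem 3, the mean increment of $F_{-2}$ under transport is $O(r^4)$. Hence, for a small constant $c_0$ and $N\ge N_0$,
$$\mathbb E\,\Delta F_{-2}\le-\frac cNF_{-2}\qquad\text{while }Nr^2\le c_0\text{ and }\sigma\in\mathcal B .$$

Stop at the first waypoint $\tau$ at which either condition fails. The first condition fails with probability $O(N\varepsilon^2)$, and
$$\mathbb E[r_t^2;\,t<\tau]\le C\varepsilon^2(1-c/N)^t .$$
Each passage moves $\sigma$ by $O(r^2+r/N)$. Its expected total displacement before $\tau$ is therefore $O(N\varepsilon^2+\varepsilon)$, which also bounds the probability of leaving $\mathcal B$. If $\tau=\infty$, then $\sum_tr_t^2<\infty$ almost surely, and the error tends to zero. ∎

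### S1.6 Unbounded error

*Proof of Theorem 2.* Rescale the weights and the teacher so that $\gamma_1=\gamma_2=1$, and write $W=W_1$. Along $X_x$,
$$\dot W=\beta x^\top,\qquad\dot\beta=Wx .$$
Transport therefore stays on $\mathcal M=\{WW^\top-\beta\beta^\top=D\}$. On $\mathcal M$,
$$|\beta|^2\ge-\lambda_{\min}(D)>0,\qquad |w|^2=\beta^\top D\beta+|\beta|^4,\qquad \|W\|_F^2=\operatorname{tr}D+|\beta|^2 .$$
Subsets of $\mathcal M$ with bounded error are thus relatively compact. Also $\lambda$ is bounded along passages, so transport exists for all time. Solutions are fixed points of (2), so $E$ never vanishes.

**Step 1: transport does not stay near the solutions.** The matrix $D$ has at most one negative eigenvalue, so it has exactly $k-1$ positive ones. Hence $\operatorname{rank}W\ge2$ on $\mathcal M$.

By Lemma 1, the solutions in $\mathcal M$ have curved cores. These cores form a compact set determined by $D$ and $|w_*|$. For $n\ge n_0$, Theorems 3 and 4 give a $\rho>0$ such that $\mathbb E\,\Delta F_2\le-c$ on $\mathcal M\cap\{0<|E|<\rho\}$. Since $F_2>0$, transport almost surely satisfies $|E|\ge\rho$ at infinitely many waypoints.

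**Step 2: large errors are reachable from every imperfect state.** Consider a local field $\pm X_{x(\theta)}$, where $x(\theta)\perp E(\theta)$ is smooth and nonzero. Its integral curves are transports along the normalised inputs $x(\theta(t))$, as differentiating $E\cdot x=0$ shows. Moving the input within $E^\perp$ leaves the weights fixed. We may therefore concatenate such curves freely.

First, we can reach a point at which the rows of $W$ and $w_*^\top$ are independent. Suppose not, and choose a reachable point at which their rank is maximal. This rank remains constant under short motions.

Take an input orthogonal to all these rows. Constancy of the rank forces $a\cdot\beta=0$ for every relation $W^\top a=\tau w_*$. A nonzero relation with $\tau=0$ would then give $Da=0$, which is impossible. Thus $W$ has full row rank, and $w_*=W^\top a$ with $a\cdot\beta=0$. These identities persist under short motions.

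Differentiating them along any $X_x$ with $x\perp E$ gives $\dot a=0$, and then $0=a\cdot Wx=w_*\cdot x$. So $E$ is parallel to $w_*$, and so is $w$. Since $W^\top$ is injective, $\beta$ is parallel to $a$. This contradicts $a\cdot\beta=0$ and $\beta\ne0$.

Now put $B=Ww_*$. Independence of the rows is equivalent to
$$D+\beta\beta^\top-BB^\top/|w_*|^2\succ0.\tag{S7}$$
Under this condition, for each nonzero $y\in\mathbb R^k$ we can choose $x$ smoothly with $Wx=y$ and $w_*\cdot x=\beta\cdot y$. This input is orthogonal to $E$. It moves $(\beta,B)$ along
$$Y_y=\big(y,\ (\beta\cdot y)\beta\big).$$
For orthonormal $y,y'$, direct differentiation gives $[Y_y,[Y_y,Y_{y'}]]=(0,-y')$. These fields and their brackets therefore span $\mathbb R^{2k}$.

Chow's theorem (Chow, 1939) states that if smooth fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward and backward integral curves. Apply it to the component of the open set (S7) that contains the current point. The resulting curves lift to the weights, because $W$ stays bounded and the rows stay independent along them.

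The ray $(t\beta,B)$, $t\ge1$, lies in this component, and $|w|\to\infty$ along it. Arbitrarily large errors are therefore reachable. Piecewise smooth input paths can be approximated by geodesic polygons, with velocities converging in $L^1$. By (2), large errors are then reached by finite sequences of passages as well.

**Step 3: conclusion.** Consider the compact set of states $(p,\theta)$ with $\theta\in\mathcal M$, $E\cdot p=0$ and $\rho\le|E|\le2M$. By Step 2 and continuity, each such state has a neighbourhood from which an open set of finite waypoint sequences leads to $|E|>2M$. A finite cover gives a uniform positive probability of doing so within a bounded number of passages.

By Step 1 and the conditional Borel–Cantelli lemma, transport almost surely reaches $|E|>2M$. Given $\delta>0$, it does so within a fixed number of passages with probability at least $1-\delta$. Up to that exit, Lemma S2 and Grönwall's inequality keep the learning process within $O(1/N)$ of transport. For large $N$, its error therefore exceeds $M$ with probability at least $1-\delta$. ∎
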